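\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cK}{\mathcal K}
\newcommand{\tK}{\widetilde{\mathcal K}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\tl}{\widetilde\lambda}
\newcommand{\tphi}{\widetilde\phi}
\newcommand{\tb}{\widetilde b}
\newcommand{\Cc}{C_{\mathrm{cov}}}
\newcommand{\Qb}{Q^{\mathrm{base}}}
\newcommand{\Reg}{\operatorname{Regret}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\clip}{\operatorname{clip}}

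\title{\textbf{Source Coverage Enables a Short Regret Proof\\ for Bellman-Aligned Transfer in Online RL}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the regret guarantee of Chen, Zhang, Chai and Yan (2026) for online transfer reinforcement learning (RL) by re-weighted targeting (RWT). Their algorithm fits a kernel baseline on source data and a kernel correction on target data, and their analysis treats the two fits with different infinite-dimensional tools.

We observe that their source coverage assumption bounds the dimension of the ambient RKHS by the coverage constant. One scalar martingale inequality, used twice, then controls both fits. This gives a short, self-contained proof of their regret bound, up to logarithms and a constant depending on the kernel, the norm bounds and the number of sources. None of their three kernel complexity conditions is needed.

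The original statement requires two qualifications. The coverage constant must not grow with the number of episodes, and sources with different reward shifts cannot in general be pooled. We show by counterexample that the bound is false without either qualification.
\end{abstract}

\section{Introduction}

An agent that has data from related tasks should need less exploration on a new one. \citet{chen2026} make this precise for episodic Markov decision processes (MDPs). After source transitions are re-weighted by a density ratio, source and target Bellman backups differ only by a reward shift. Their algorithm, OFU-RWT $Q$-learning, estimates the aligned backup in a reproducing kernel Hilbert space (RKHS) $\cK$ and the shift in a smaller RKHS $\tK$. Their main theorem bounds the regret over $N$ episodes, with probability $1-2/(NH)$, by $T_1+T_2$, where
\begin{equation}\label{eq:T}
T_1=H\sqrt{N^{\beta_1}\bigl[N^{\beta_1+1}+N^{\alpha_1+1}\bigr]},\qquad
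T_2=H\sqrt{N\Cc}\,N^{\frac{\alpha_0}{2(\alpha_0+1)}}\kappa^{-\frac1{2(\alpha_0+1)}}.
\end{equation}
Here $\alpha_1,\beta_1$ measure the size of $\tK$, while $\kappa$, $\Cc$ and $\alpha_0$ measure the amount of source data, its coverage, and the accuracy of the density ratios.

The analysis they describe has two separate halves. The source regression is handled through effective dimension and RKHS concentration for independent samples. The target regression is handled through self-normalized martingales, information gain and covering numbers of quadratic forms.

We show that a single elementary argument can replace both halves. First, {\it coverage implies $\dim\cK\le\Cc$}, so every class of functions that occurs can be covered by a volume count. Second, {\it a large ridge parameter keeps the bonus bounded}, so the class of value functions does not depend on the confidence radius. Hoeffding's lemma and the normal equations then control each regression.

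\textbf{Contributions.}

(i) \emph{Conceptual:} Uniform source coverage is a finite-dimensionality assumption (Lemma~\ref{lem:dim}).

(ii) \emph{Theoretical:} We prove regret $\widetilde O(H\sqrt N+T_2)$, which implies $\widetilde O(T_1+T_2)$. The source samples need not be independent, and the source bonus may be omitted. A one-paragraph variant makes the constant in front of $T_1$ independent of $\dim\cK$ (Theorem~\ref{thm:main}).

(iii) \emph{Limitations:} Read literally, with no constant factor and with arbitrary sources pooled, the original inequality is false. Section~\ref{sec:limits} gives the counterexamples.

\subsection{Related Work and Our Distinction}

\textbf{Transfer under task shift.}
RWT was introduced for offline $Q$-learning by \citet{chai2025}. The online algorithm and the rates \eqref{eq:T} are due to \citet{chen2026}. The version of their paper available to us does not include its proof appendix, so we compare with the outline in its Section~4.3. We know of no other proof, and we use none of their lemmas. The bias caused by pooling sources with different designs is known in regression \citep{he2024}. Our first counterexample carries it over to regret.

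\textbf{Optimism with function approximation.}
The outer argument, consisting of optimism and a cover of the value functions, follows \citet{jin2020} and \citet{yang2020}. We sum the bonuses by the determinant argument of \citet{dani2008} and \citet{abbasi2011}. Least-squares confidence sets built from a scalar martingale and a net appear in \citet{russo2013}, and growing ridge parameters in \citet{whitehouse2023}. Our dimension bound is a regularized form of the easy half of the theorem of \citet{kiefer1960}. Our contribution is to show that these elementary tools suffice here.

\textbf{Misspecified bandits.}
The baseline error acts as misspecification in the target regression. We absorb it by enlarging the bonus, as in \citet{jin2020} and \citet{bogunovic2021}. Such errors can be amplified by the square root of the dimension \citep{lattimore2020}, which is the mechanism of our second counterexample. \citet{maran2026} avoid this amplification for Mat\'ern bandits with a different algorithm.

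\section{Transfer via Bellman Alignment}

\subsection{Problem Setup}

The target task $m=0$ and the sources $m\in[M]$ share a state space, an action space, a horizon $H$ and a discount $\gamma\in(0,1]$. Task $m$ has transitions $P_h^{(m)}$ and rewards in $[0,1]$ with means $R_h^{(m)}$. We write $x=(s,a)$ and $\cB_hV=R_h^{(0)}+\gamma P_h^{(0)}V$. As usual, maxima over actions are assumed attained and measurable. In episode $n$ the learner plays $\pi_n$ on the target from an arbitrary state $s_{n,1}$, and
\[
\Reg(N)=\sum_{n=1}^N\bigl(V_1^*-V_1^{\pi_n}\bigr)(s_{n,1}).
\]
By the end of episode $n$, source $m$ has supplied $n^{(m)}=\kappa^{(m)}n$ samples $(x,r,s')$ per stage, and $\kappa=\sum_m\kappa^{(m)}\ge1$. The task and the pair $x$ may be chosen adaptively. Given these and the past, $(r,s')$ follows the law of that task.

\subsection{Re-Weighted Targeting}

Let $\omega_h^{(m)}=dP_h^{(0)}/dP_h^{(m)}$ be the density ratio and $\Delta_h^{(m)}=R_h^{(0)}-R_h^{(m)}$ the reward shift. For a sample from source $m$ and a fixed bounded $V$, a change of measure gives
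\begin{equation}\label{eq:align}
\mathbb E\bigl[r+\gamma\,\omega_h^{(m)}(s'\mid x)V(s')\bigm|x,\text{past}\bigr]=\bigl(\cB_hV-\Delta_h^{(m)}\bigr)(x).
\end{equation}

\section{OFU-RWT $Q$-Learning: The Algorithm}\label{sec:alg}

Let $\tK\subseteq\cK$ have feature maps $\tphi,\phi$ of norm at most one. The first policy is arbitrary. After episode $n$, set $V_{n+1,H+1}=0$. For $h=H,\dots,1$, perform the following steps with $V=V_{n+1,h+1}$.

\textbf{Stage I. (Baseline).} On the pooled stage-$h$ source samples, each carrying a ratio estimate $\widehat\omega_i$, compute
\[
\Qb_{n,h}=\arg\min_{f\in\cK}\sum_{i=1}^{\kappa n}\bigl(f(x_i)-r_i-\gamma\widehat\omega_iV(s_i')\bigr)^2+\lambda\|f\|_{\cK}^2 .
\]

\textbf{Stage II. (Correction).} On the stage-$h$ target samples, compute
\[
\delta_{n,h}=\arg\min_{f\in\tK}\sum_{i=1}^{n}\bigl(f(x_i)+\Qb_{n,h}(x_i)-r_i-\gamma V(s_i')\bigr)^2+\tl\|f\|_{\tK}^2 .
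\]

\textbf{Optimistic update.} Let $\Lambda_{n,h}^{(m)}=\sum_i\phi(x_i)\phi(x_i)^\top$ over the samples of source $m$, and $\Lambda_{n,h}=\sum_{m=1}^M\Lambda_{n,h}^{(m)}$. Let $\widetilde\Lambda_{n,h}=\sum_i\tphi(x_i)\tphi(x_i)^\top$ over the target samples. Put
\begin{gather*}
\sigma_{n,h}^2=\phi^\top(\Lambda_{n,h}+\lambda I)^{-1}\phi,\qquad
\widetilde\sigma_{n,h}^2=\tphi^\top(\widetilde\Lambda_{n,h}+\tl I)^{-1}\tphi,\\
Q_{n+1,h}=\Qb_{n,h}+\delta_{n,h}+\beta_{\rm src}\sigma_{n,h}+\beta_{\rm tar}\widetilde\sigma_{n,h},\qquad
V_{n+1,h}=\clip\max_aQ_{n+1,h}(\cdot,a),
\end{gather*}
where $\clip$ truncates to $[-L,L]$. The policy $\pi_{n+1}$ is greedy for $Q_{n+1,h}$.

This is the algorithm of \citet{chen2026} with two conventions of least-squares value iteration. The first is truncation, which Section~\ref{sec:regimes} shows to be optional. The second is that the backward sweep passes each newly computed value to the preceding stage. Their pseudocode indexes that value by $n$. We read it as the new value, since otherwise the order of the sweep would play no role.

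\section{RKHS Model and Regret Analysis}

\subsection{RKHS Modeling and Complexity Measures}

\begin{assumption}[RKHS model]\label{as:model}
There are constants $L,B_\Delta\ge1$ and $B\ge\max\{L,B_\Delta\}$ such that, for all $h$, $m$ and all $V$ with $\|V\|_\infty\le L$,
\[
Q_h^*\le L,\qquad \|\cB_hV\|_{\cK}\le B,\qquad \|\Delta_h^{(m)}\|_{\tK}\le B_\Delta,\qquad \|\Delta_h^{(m)}\|_{\cK}\le B,\qquad \omega_h^{(m)}\le B.
\]
\end{assumption}

The fourth bound follows from the third for suitable $B$, because an inclusion of RKHSs is continuous. The main text of \citet{chen2026} states no tail condition on the labels. We supply one by taking rewards and ratios bounded.

\begin{definition}[Complexity conditions of \citealp{chen2026}]\label{def:complex}
The {\it baseline condition} is that $\cK$ has effective dimension $O(\lambda^{-2\beta_0})$ at level $\lambda$. The two {\it correction conditions} are as follows.
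\begin{itemize}
\item \textbf{Information gain:} $\Gamma_1(N,\tl):=\sup_G\log\det(I+G/\tl)\le N^{\beta_1}/\tl^2$ for $\tl\le1$, where $G$ ranges over the $N\times N$ Gram matrices of $\tK$.
\item \textbf{Covering:} The unit ball of $\tK$ and the class $\mathcal F=\{\tphi^\top Q\tphi:\|Q\|\le1\}$ have sup-norm $\eta$-nets of log-cardinality at most $\eta^{-\alpha_1}$.
\end{itemize}
\end{definition}

\subsection{Conditions on the Source Data}

Put $A=(\kappa N)^{\frac{\alpha_0}{2(\alpha_0+1)}}$, so that $T_2=HA\sqrt{N\Cc/\kappa}$. The original statement does not specify $\lambda$, and coverage is vacuous if $\lambda$ is unrestricted. We allow any $0<\lambda\le B^2A^2$, the range in which the ridge bias $\sqrt\lambda$ is of the order that $T_2$ permits.

\begin{assumption}[Source coverage and density-ratio error]\label{as:source}
There are constants $\Cc$ and $\alpha_0\ge0$ such that, almost surely, the following hold for every $N$ and $h$.

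(a) $\phi(x)^\top(\Lambda_{n,h}^{(m)}+\lambda I)^{-1}\phi(x)\le\Cc/n^{(m)}$ for all $x$, all sources $m$ and all $n\le N$.

(b) The errors $\mathcal E_{n,h}^2=\frac1{\kappa n}\sum_{i=1}^{\kappa n}(\widehat\omega_i-\omega_i)^2$ satisfy
\[
\sum_{n=1}^N\mathcal E_{n,h}\le BN^{\frac{2\alpha_0+1}{2(\alpha_0+1)}}\kappa^{-\frac1{2(\alpha_0+1)}}=BA\sqrt{N/\kappa}.
\]
\end{assumption}

As in the notation of \citet{chen2026}, each sample carries one ratio estimate. Estimates refitted between episodes are also covered if they satisfy \eqref{eq:ratio} below, which is all we use of (b).

\subsection{Main Regret Theorem}

Let $d=\dim\cK$, $\ell=\log(3NH)$ and $\ell_\kappa=\log(3\kappa NH)$. The symbol $\lesssim$ hides a factor depending only on $B$ and $M$. For sufficiently large $c_1,c_2\ge1$ depending only on $B$, set
\[
\bar\beta=c_1\bigl(A+d\sqrt{\ell_\kappa}\bigr),\qquad \rho=\bar\beta\sqrt{M\Cc/\kappa},\qquad
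0\le\beta_{\rm src}\le\bar\beta,\qquad \beta_{\rm tar}=2B_\Delta\tl^{1/2}.
\]

\begin{theorem}[Regret of OFU-RWT $Q$-learning]\label{thm:main}
Let Assumptions~\ref{as:model} and~\ref{as:source} hold, and let the pooled sources share a reward shift $\Delta_h^{(m)}=\Delta_h$, as is automatic for $M=1$. Then $d\le\Cc$, and each of the following holds with probability at least $1-2/(NH)$.

\emph{(i)} If $\tl^{1/2}=c_2(d\sqrt\ell+\rho)$, then
\[
\Reg(N)\lesssim d^{3/2}\bigl(\ell H\sqrt N+\ell_\kappa T_2\bigr)\le d^{3/2}\ell_\kappa\,(T_1+T_2).
\]

\emph{(ii)} If the correction conditions hold and $\tl^{1/2}=c_2\bigl(\sqrt{H(H^2N)^{\alpha_1}+\ell}+H\rho\bigr)$, then
\[
\Reg(N)\lesssim H^{1/2+\alpha_1}\sqrt\ell\;T_1+Hd^{3/2}\ell_\kappa\,T_2 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:proof}. The two parts serve different purposes.
\begin{itemize}
\item \textbf{The original rate.} The number $d$ is a constant of the kernel. Part (i) therefore has the dependence of \eqref{eq:T} on each of $N$, $H$, $\kappa$ and $\Cc$, up to logarithms. Its first term is $o(T_1)$ as $N\to\infty$ whenever $\beta_1>0$.
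\item \textbf{Dependence on the shift.} In part (ii) the ambient dimension appears only in the source term, which vanishes as $\kappa\to\infty$. This costs the displayed powers of $H$.
\end{itemize}

\subsection{Comparison and Regimes}\label{sec:regimes}

\underline{\textit{Different reward shifts.}} For arbitrary shifts, run the algorithm with the most abundant source only. Its sampling ratio is at least $\kappa/M$, and it satisfies the assumptions with $B\sqrt M$ in place of $B$. The term $T_2$ grows by a factor of at most $\sqrt M$, so both bounds hold as written.

\underline{\textit{Horizon.}} Like \eqref{eq:T}, our bounds do not display the norm bound $B$, on which they depend polynomially. If values are of order $H$, then $B$ carries further powers of $H$.

\underline{\textit{No truncation.}} Suppose Assumption~\ref{as:model} holds with $L=(3+4B_\Delta)H$. In the sweeps covered by Lemma~\ref{lem:step}, each backward step raises the sup norm by at most $3+4B_\Delta$, so truncation never acts. The proof uses nothing about the other sweeps. The theorem then also holds without truncation.

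\section{Limits of the Guarantee}\label{sec:limits}

Neither the restriction on pooling nor the uniformity of $\Cc$ in $N$ can be dropped. The proofs are in Appendix~\ref{app:counter} and are not needed for Theorem~\ref{thm:main}.

\begin{proposition}[Pooling different shifts]\label{prop:pool}
There is an instance with $M=2$ and $H=1$ satisfying Assumptions~\ref{as:model} and~\ref{as:source} and Definition~\ref{def:complex}, with $T_1+T_2=O(N^{3/5})$, on which the pooled algorithm has $\Reg(N)\ge(N-1)/5$ for every tuning.
\end{proposition}

\begin{proposition}[Growing coverage constant]\label{prop:grow}
Suppose the instance and $\Cc$ may depend on $N$, with coverage required only up to episode $N$. There are fixed spaces $\tK\subseteq\cK$ satisfying Definition~\ref{def:complex} and, for infinitely many $N$, instances with $M=1$, $H=2$, $B=10$ and $\alpha_0=1$ satisfying the assumptions in this sense, on which
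\[
\Reg(N)\gtrsim N^{1/1200}\,(T_1+T_2)
\]
for all $1\le\lambda\le B^2A^2$, $\tl>0$, $\beta_{\rm src}\ge0$ and $\beta_{\rm tar}>0$. The same construction shows that the dependence on $d$ in Theorem~\ref{thm:main} cannot be removed.
\end{proposition}

\section{Conclusion}

Uniform source coverage makes the ambient RKHS finite-dimensional. The regret bound for Bellman-aligned transfer then follows from one regression lemma applied to both stages. A guarantee for infinite-dimensional kernels needs a weaker coverage condition, and Proposition~\ref{prop:grow} shows that simply letting $\Cc$ grow in \eqref{eq:T} does not give one.

\appendix

\section{Proof of the Regret Theorem}\label{app:proof}

All nets and distances are in the sup norm. For an RKHS $\mathcal H$ with feature map $\psi$, points $x_1,\dots,x_t$ and a ridge parameter $\mu$, write $\|g\|_t^2=\sum_ig(x_i)^2+\mu\|g\|_{\mathcal H}^2$. By Cauchy--Schwarz,
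\begin{equation}\label{eq:cs}
\psi(x)^\top\Bigl(\sum_i\psi(x_i)\psi(x_i)^\top+\mu I\Bigr)^{-1}\psi(x)=\max_{\|g\|_t\le1}g(x)^2 .
\end{equation}
In finite dimension, this maximum equals $\sum_jg_j(x)^2$ for any $\|\cdot\|_t$-orthonormal basis $(g_j)$.

\subsection{Consequences of the Source Conditions}

\begin{lemma}\label{lem:dim}
Under Assumption~\ref{as:source}, $d\le\Cc$, and
\begin{equation}\label{eq:ratio}
\sqrt{\kappa n}\,\mathcal E_{n,h}\le3BA\qquad(n\le N).
\end{equation}
\end{lemma}

\begin{proof}
Let $F\subseteq\cK$ have finite dimension $D$. Fix a source and a stage, and let $\mathbb P_N$ be the empirical distribution of its $t=\kappa^{(m)}N$ points. Coverage and \eqref{eq:cs} give
\[
\|f\|_\infty^2\le\Cc\bigl(\mathbb P_Nf^2+(\lambda/t)\|f\|_{\cK}^2\bigr).
\]
Let $N\to\infty$. Since $\lambda/t\to0$ and all norms on $F$ are equivalent, $\|f\|_\infty^2\le(\Cc+o(1))\,\mathbb P_Nf^2$ on $F$. Hence $F$ has an $L^2(\mathbb P_N)$-orthonormal basis $f_1,\dots,f_D$, and
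\[
\sum_jf_j(x)^2=\max\{f(x)^2:f\in F,\ \mathbb P_Nf^2=1\}\le\Cc+o(1).
\]
Integrating against $\mathbb P_N$ gives $D\le\Cc$.

Next, $S_n=\sqrt{\kappa n}\,\mathcal E_{n,h}$ is nondecreasing in $n$. Condition (b) at $2N$ yields
$NS_N/\sqrt{2\kappa N}\le\sum_{n=N+1}^{2N}\mathcal E_{n,h}\le2BA\sqrt{N/\kappa}$, so $S_N\le3BA$.
\end{proof}

\subsection{One Regression Lemma for Both Stages}

Fix $h$, and list the first $t$ source samples, or the first $t$ target samples, in order of collection. For $\|V\|_\infty\le L$ define
\[
\xi_i(V)=r_i+\gamma\omega_iV(s_i')-(\cB_hV-\Delta_h)(x_i),
\]
where for target samples $\omega_i=1$ and $\Delta_h$ is omitted. By \eqref{eq:align}, these are martingale differences for each fixed $V$. With $\nu=4B^2$ we have $|\xi_i(V)|\le\nu$ and $|\xi_i(V)-\xi_i(W)|\le\nu\|V-W\|_\infty$.

\begin{lemma}\label{lem:reg}
Fix finite sets $\cG$ of state--action functions and $\cW$ of state functions bounded by $L$. Let $p\in(0,1)$ and $u=\log(|\cG||\cW|/p)$. With probability at least $1-p$, the following implication holds. If every $g\in\mathcal H$ with $\|g\|_t=1$ is within $1/t$ of $\cG$, then for all $\|V\|_\infty\le L$, $f\in\mathcal H$ and $e\in\mathbb R^t$, the ridge estimate $\widehat f$ from the labels $f(x_i)+\xi_i(V)+e_i$ satisfies
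\[
\|\widehat f-f\|_t\le\sqrt\mu\,\|f\|_{\mathcal H}+\|e\|_2+\nu\bigl(3\sqrt u+1+\sqrt t\,\dist(V,\cW)\bigr).
\]
\end{lemma}

\begin{proof}
For fixed $g_0\in\cG$, $W\in\cW$ and $a>0$, Hoeffding's lemma shows that
\[
\mathbb E\exp\Bigl(a\sum_ig_0(x_i)\xi_i(W)-\tfrac12a^2\nu^2\sum_ig_0(x_i)^2\Bigr)\le1 .
\]
Take $a=\sqrt u/\nu$. By Markov's inequality and a union bound, with probability at least $1-p$, all pairs with $\sum_ig_0(x_i)^2\le4$ satisfy $\sum_ig_0(x_i)\xi_i(W)\le3\nu\sqrt u$.

Suppose $\widehat f\ne f$, and test the normal equations against $g=(\widehat f-f)/\|\widehat f-f\|_t$:
\[
\|\widehat f-f\|_t=-\mu\langle f,g\rangle_{\mathcal H}+\sum_ig(x_i)e_i+\sum_ig(x_i)\xi_i(V).
\]
The first two terms total at most $\sqrt\mu\|f\|_{\mathcal H}+\|e\|_2$. In the third, replacing $V$ by the nearest $W\in\cW$ costs at most $\nu\sqrt t\dist(V,\cW)$. Replacing $g$ by the nearest $g_0\in\cG$ then costs at most $\nu$, and $\sum_ig_0(x_i)^2\le(1+t^{-1/2})^2\le4$.
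\end{proof}

\subsection{The One-Step Error}

Write $\varepsilon_n=\rho/\sqrt n$ and $\tb_{n,h}=\beta_{\rm tar}\widetilde\sigma_{n,h}$. The pooled covariance dominates that of the largest source, which has at least $\kappa n/M$ samples. Therefore
\begin{equation}\label{eq:widths}
\bar\beta\,\sigma_{n,h}\le\varepsilon_n,\qquad \widetilde\sigma_{n,h}\le\tl^{-1/2}\le1,\qquad \tb_{n,h}\le2B_\Delta .
\end{equation}

\begin{lemma}\label{lem:step}
With the tuning of part \emph{(i)}, with probability at least $1-1/(NH)$, for all $h$ and all $n<N$ such that $\varepsilon_n\le1$,
\begin{equation}\label{eq:step}
-\varepsilon_n\le Q_{n+1,h}-\cB_hV_{n+1,h+1}\le2\varepsilon_n+2\tb_{n,h}.
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Nets.} The span $\cK^{(2)}$ of products of two elements of $\cK$ has dimension at most $d^2$. It contains $\sigma_{n,h}^2$ and $\widetilde\sigma_{n,h}^2$ by \eqref{eq:cs}. Define
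\[
\cV=\Bigl\{\clip\max_a\bigl(f+\sqrt q+\sqrt{q'}\bigr):\ f\in\cK,\ \|f\|_\infty\le4B,\ \ q,q'\in\cK^{(2)},\ 0\le q,q'\le4B^2\Bigr\}.
\]
By comparing volumes, any subset of a ball of radius $R$ in a $D$-dimensional normed space contains an $\eta$-net of size at most $(1+2R/\eta)^D$. Cover $f,q,q'$ at scale $1/t$ and use $|\sqrt y-\sqrt z|\le\sqrt{|y-z|}$. This gives a $3/\sqrt t$-net $\cW$ of $\cV$ of size at most $(1+8B^2t)^{3d^2}$. Let $\cG$ be a $1/t$-net of $\{g\in\cK:\|g\|_\infty\le1\}$ of size at most $(1+2t)^d$.

Apply Lemma~\ref{lem:reg} with these nets and $p=1/(2N^2H^2)$ to both regressions, for every $n<N$ and $h$. The total failure probability is at most $1/(NH)$. When $\varepsilon_n\le1$, both $\sigma_{n,h}$ and $\widetilde\sigma_{n,h}$ are at most one, so \eqref{eq:cs} verifies the condition on $\cG$. For $V\in\cV$, the last term in the lemma is at most $cd\sqrt{\ell_\kappa}$ in Stage~I and $cd\sqrt\ell$ in Stage~II, where $c$ depends only on $B$.

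Fix $n$ with $\varepsilon_n\le1$. We argue by backward induction on $h$, assuming $V=V_{n+1,h+1}\in\cV$. This holds for $h=H$, where $V=0$.

\textbf{Stage I.} Take $f=\cB_hV-\Delta_h$ and $e_i=\gamma(\widehat\omega_i-\omega_i)V(s_i')$. By \eqref{eq:ratio},
\[
\|\Qb_{n,h}-f\|_t\le2B^2A+3B^2A+cd\sqrt{\ell_\kappa}\le\bar\beta .
\]
Hence, by \eqref{eq:cs} and \eqref{eq:widths},
\begin{equation}\label{eq:I}
\|\Qb_{n,h}-(\cB_hV-\Delta_h)\|_\infty\le\varepsilon_n .
\end{equation}

\textbf{Stage II.} Take $f=\Delta_h$ and $e_i=(\cB_hV-\Delta_h-\Qb_{n,h})(x_i)$. By \eqref{eq:I}, $\|e\|_2\le\sqrt n\,\varepsilon_n=\rho$. Thus
\begin{equation}\label{eq:II}
\|\delta_{n,h}-\Delta_h\|_t\le B_\Delta\tl^{1/2}+\rho+cd\sqrt\ell\le\beta_{\rm tar},
\qquad\text{so}\qquad|\delta_{n,h}-\Delta_h|\le\tb_{n,h}.
\end{equation}

Together, \eqref{eq:I} and \eqref{eq:II} give $|\Qb_{n,h}+\delta_{n,h}-\cB_hV|\le\varepsilon_n+\tb_{n,h}$. Adding the two bonuses proves \eqref{eq:step}. Moreover $\|\Qb_{n,h}+\delta_{n,h}\|_\infty\le B+1+2B_\Delta\le4B$, and both bonuses are at most $2B$. So $V_{n+1,h}\in\cV$, which completes the induction.
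\end{proof}

\subsection{Summation and Proof of Part (i)}

Let $x_{n+1,h}$ be the pair visited at stage $h$ of episode $n+1$, and put $Y_n=\sum_h\tb_{n,h}(x_{n+1,h})\in[0,2BH]$. Let $\overline Y_n$ be its conditional mean given all earlier data and $s_{n+1,1}$.

Suppose \eqref{eq:step} holds for $n$. Its lower bound and $V_h^*\le L$ give $V_{n+1,h}\ge V_h^*-(H-h+1)\varepsilon_n$ by backward induction. Its upper bound survives truncation because $\cB_hV_{n+1,h+1}\ge-L$. Unrolling it along the greedy policy gives $(V_{n+1,1}-V_1^{\pi_{n+1}})(s_{n+1,1})\le2H\varepsilon_n+2\overline Y_n$. Hence
\[
\bigl(V_1^*-V_1^{\pi_{n+1}}\bigr)(s_{n+1,1})\le3H\varepsilon_n+2\overline Y_n .
\]
This inequality is trivial when $\varepsilon_n>1$. By the Azuma--Hoeffding inequality, $\sum_n\overline Y_n\le\sum_nY_n+2BH\sqrt{N\ell}$ with probability at least $1-1/(NH)$.

Let $\Gamma=\Gamma_1(N,1)$. Gram matrices of $\tK$ have rank at most $d$, so $\Gamma\le d\log(1+N)$. Using $z\le2\log(1+z)$ on $[0,1]$, the rank-one determinant identity, and $\tl\ge1$, we get
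\[
\sum_{n<N}\widetilde\sigma_{n,h}(x_{n+1,h})^2\le2\sum_{n<N}\log\frac{\det(\widetilde\Lambda_{n+1,h}+\tl I)}{\det(\widetilde\Lambda_{n,h}+\tl I)}\le2\Gamma .
\]
By Cauchy--Schwarz, $\sum_nY_n\le H\beta_{\rm tar}\sqrt{2N\Gamma}$. Thus, with probability at least $1-2/(NH)$,
\begin{equation}\label{eq:final}
\Reg(N)\le H+6H\rho\sqrt N+4BH\sqrt{N\ell}+2H\beta_{\rm tar}\sqrt{2N\Gamma}\lesssim H\sqrt{N(1+\Gamma)\tl}.
\end{equation}
Finally, $1+\Gamma\lesssim d\ell$, and $H\rho\sqrt N\lesssim d\sqrt{\ell_\kappa}\,T_2$ because $A\ge1$. Substituting $\tl$ proves (i).\qed

\subsection{Proof of Part (ii)}

Only the nets of Stage~II change. Let $\cG$ be a $1/N$-net of the unit ball of $\tK$, which suffices because $\tl\ge1$. Put $\eta=4B/(H\sqrt N)$ and
\[
\mathcal U=\{2B_\Delta(g+\sqrt q):\ \|g\|_{\tK}\le1,\ q\in\mathcal F,\ q\ge0\}.
\]
Covering $g$ at scale $1/(H\sqrt N)$ and $q$ at scale $1/(H^2N)$ gives an $\eta$-net $\mathcal U_0$ of $\mathcal U$ with $\log|\mathcal U_0|\le2(H^2N)^{\alpha_1}$. Define the deterministic sets
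\[
\cW_{H+1}=\{0\},\qquad\cW_h=\bigl\{\clip\max_a(\cB_hW+v):\ W\in\cW_{h+1},\ v\in\mathcal U_0\bigr\},
\]
each of size at most $|\mathcal U_0|^H$, and use $\cW_{h+1}$ in Stage~II at stage $h$.

Add to the induction in Lemma~\ref{lem:step} the hypothesis $\dist(V,\cW_{h+1})\le(H-h)(2\varepsilon_n+\eta)$. Stage~I is unchanged. In Stage~II, $\sqrt n\dist(V,\cW_{h+1})\le2H\rho+4B$, so the term $cd\sqrt\ell$ in \eqref{eq:II} becomes $c\bigl(\sqrt{H(H^2N)^{\alpha_1}+\ell}+H\rho\bigr)$. With the new $\tl$ we again have $\|\delta_{n,h}-\Delta_h\|_t\le\beta_{\rm tar}$. In particular $\|\delta_{n,h}-\Delta_h\|_{\tK}\le2B_\Delta$, so $v=\delta_{n,h}-\Delta_h+\tb_{n,h}$ lies in $\mathcal U$. By \eqref{eq:widths} and \eqref{eq:I}, $\|Q_{n+1,h}-\cB_hV-v\|_\infty\le2\varepsilon_n$. Since $\cB_h$, $\max_a$ and $\clip$ are nonexpansive, the added hypothesis passes to $V_{n+1,h}$.

Thus \eqref{eq:step} and \eqref{eq:final} hold for this tuning. In \eqref{eq:final}, use $1+\Gamma\le2N^{\beta_1}$ for the first summand of $\tl^{1/2}$ and $1+\Gamma\lesssim d\ell$ for the second.\qed

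\section{Proofs of the Counterexamples}\label{app:counter}

In both examples rewards are deterministic. Each state--action pair is labelled by a vector $x$ with $\|x\|^2\le2$, and $\mathbf e_j$ denotes a coordinate vector. A {\it probe} is a state, sampled by a source simulator, all of whose actions have the same label. The constant $c_0>0$ is small and absolute.

\subsection{Proof of Proposition~\ref{prop:pool}}

Let $x\in\mathbb R^2$, $\phi(x)=(1,x_1,x_2)/\sqrt3$ and $\tphi(x)=c_0(x_1+x_2)$. All tasks have the same transitions, the ratios are known, and
\[
R^{(0)}(x)=\tfrac12+\tfrac1{20}(x_1-x_2),\qquad\Delta^{(1)}(x)=-\Delta^{(2)}(x)=\tfrac15(x_1+x_2).
\]
In each episode, source 1 samples the probes $\pm\mathbf e_1$ three times each and $\pm\mathbf e_2$ once each. Source 2 does the reverse. All covariances are diagonal, and coverage holds with $\Cc=8$ for every $\lambda$. The other conditions hold with $\alpha_0=0$ and $\alpha_1=\beta_1=1/10$.

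The target always starts in a state with actions $(1,-1)$ and $(-1,1)$. The first is better by $1/5$. Both have $\tphi=0$ and the same source bonus, so the baseline decides between them. Before a common positive shrinkage factor, its slopes in $x_1$ and $x_2$ are
\[
\tfrac34\bigl(-\tfrac3{20}\bigr)+\tfrac14\cdot\tfrac5{20}=-\tfrac1{20},\qquad
\tfrac14\bigl(-\tfrac5{20}\bigr)+\tfrac34\cdot\tfrac3{20}=\tfrac1{20}.
\]
The worse action is therefore chosen in every episode after the first.\qed

\subsection{Proof of Proposition~\ref{prop:grow}}

\textbf{Spaces.} Labels are sequences $x=(x_0,x_1,\dots)$, and
\[
\tphi(x)=(c_0j^{-100}x_j)_{j\ge1},\qquad\phi(x)=(1,x_0,\tphi(x))/\sqrt3 .
\]
There are probes $\pm\mathbf e_j$ for $j\ge0$, and a rest state labelled $0$. For each $k$ there is a decision state with actions $\mathbf e_0+\mathbf e_j$, $1\le j\le k$, and $x^*=\mathbf e_0+(\mathbf e_1+\dots+\mathbf e_k)/(2\sqrt k)$. Surplus actions repeat $\mathbf e_0+\mathbf e_1$.

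Keeping only $J$ coordinates moves $\tphi$ by at most $2c_0J^{-100}$. Taking $J$ of order $(c_0/\eta)^{1/100}$ and using the volume bound in dimensions $J$ and $J^2$ shows that both log-covering numbers are $O((c_0/\eta)^{1/10})$. With $y=4c_0^2N/\tl$, the information gain is at most $\min\{y,\,J\log(1+y)+yJ^{-200}\}$ for every $J\ge1$, and hence is $O(y^{1/10})$. The effective dimension is at most $1/\lambda$. So for small $c_0$, Definition~\ref{def:complex} holds with $\alpha_1=\beta_1=1/10$ and $2\beta_0=1$.

\textbf{Instance.} For large $k$, let $N=2k^{600}$, $\kappa=2(k^3+1)$ and $\varepsilon=(\kappa/N)^{1/4}$. Take $\gamma=1$ and let every transition lead to the rest state, so that $\omega=1$. Stage-2 rewards equal $1$. Stage-1 rewards are $\frac12$ in the source and $\frac12+\varepsilon(x_1+\dots+x_k)$ in the target. The shift has $\tK$-norm at most $\varepsilon k^{100.5}/c_0=o(1)$, so Assumption~\ref{as:model} holds with $L=3$, $B_\Delta=1$ and $B=10$.

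In each episode and at each stage, the source samples every probe $\pm\mathbf e_j$ with $0\le j\le k^3$ once. Its covariance is diagonal. For $n\le N$ and $\lambda\ge1$, every coordinate $j$, sampled or not, contributes at most $x_j^2/(2n)$ to $\sigma_{n,h}(x)^2$. The constant feature contributes at most $1/(\kappa n)$. Thus $\Cc=\kappa+1$ suffices.

Let $\widehat\omega=1+4\varepsilon x_0$ during the first $N$ episodes, and $\widehat\omega=1$ afterwards. Then $\mathcal E_{n,h}\le\sqrt{32}\,(\kappa n)^{-1/4}$ for all $n$, which gives condition (b) with $\alpha_0=1$. It follows that $T_1+T_2=O(N\varepsilon)$. The first $N/2$ episodes start at the rest state, and the others start at the $k$-th decision state.

\textbf{The optimal action $x^*$ is never played.} Let $n\ge N/2$, so that $\lambda/n=O(\varepsilon^2)$. The stage-2 value $V$ assigned to the rest state is at least $\kappa n/(\kappa n+3\lambda)\ge\frac12$. On every action of the decision state, the stage-1 baseline equals
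\[
\bigl(\tfrac12+V\bigr)\frac{\kappa n}{\kappa n+3\lambda}+4\varepsilon V\frac{2n}{2n+3\lambda}>\tfrac12+V+\varepsilon .
\]
Hence every residual label at an action $\mathbf e_0+\mathbf e_j$ is negative. Since $\lambda=o(nk^{-200})$, each coordinate $1\le j\le k$ contributes $(1-o(1))x_j^2/(2n)$ to $\sigma_{n,1}(x)^2$. So the source bonus is smallest at $x^*$.

Suppose $x^*$ has not yet been played. Then $\widetilde\Lambda_{n,1}$ is diagonal, so the correction $\delta_j$ at $\mathbf e_0+\mathbf e_j$ is nonpositive. Let $b_j>0$ be the target bonus there, and put $I=\max_j(\delta_j+b_j)$. At $x^*$, the correction plus the target bonus is
\[
I^*=\frac{\sum_j\delta_j+\|b\|_2}{2\sqrt k}.
\]
If $I>0$, then $b_j\le I+|\delta_j|$ gives $\|b\|_2\le I\sqrt k-\sum_j\delta_j$, so $I^*\le I/2<I$. If $I\le0$, then $\|b\|_2<\sum_jb_j$ gives $I^*<I\sqrt k/2\le I$. In both cases $x^*$ is not played, and by induction it never is. Therefore
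\[
\Reg(N)=\tfrac12N\varepsilon\bigl(\tfrac12\sqrt k-1\bigr)\gtrsim N^{1/1200}(T_1+T_2).
\]

Finally, delete all states whose labels involve a coordinate beyond $k^3$. The run is unchanged, $d=k^3+2$, and coverage now holds for every $n$. The hypotheses of Theorem~\ref{thm:main} then hold as stated, so its dependence on $d$ cannot be removed.\qed

\end{document}
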